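# Multiplicative Bounds for Energies with Hierarchical Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Many labeling problems combine data costs $D$, smoothness costs $V$ and label costs $H$, with the labels arranged in a tree. The hierarchical fusion algorithm of Delong, Gorelick, Veksler and Boykov guarantees energy at most $(2c+c_2)E(f^*)+\sum_L H(L)$, where $c$ and $c_2$ measure how well $V$ and $H$ fit the tree. The additive term can be arbitrarily larger than the optimum, and we remove it. For $n$ variables, nonnegative costs, semi-metric $V$ with finite $c$, and a tree of fixed height $d$, we give a randomized algorithm whose expected energy is at most $D(f^*)+2cV(f^*)+O((c_2+1)\log^{2d-1}n)\,H(f^*)$. This expectation also satisfies the earlier bound, and the expected running time is polynomial. For every fixed $d$ the exponent $2d-1$ is optimal, even when $c\le2$ and $c_2=0$, unless NP has randomized quasi-polynomial-time algorithms.

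**Keywords** Energy minimization · Hierarchical models · Label costs · Randomized rounding · Hardness of approximation

## 1 Introduction

An approximation bound tells us how far to trust a minimization algorithm. It is most useful when it is multiplicative, because a good solution then forces a good output. Energies with label costs have been difficult in this respect. A local search can keep an expensive label only because no single move makes that label unnecessary.

Delong et al. (2012a) study energies whose labels form a hierarchy, such as objects grouped by context or geometric models grouped by family. Their *hierarchical fusion* ($h$-fusion) algorithm can have much better coefficients in its bound than α-expansion. The bound nevertheless contains the sum of all label costs in the input, including those that no good labeling pays. They ask whether the logarithmic guarantee of greedy facility location can be brought to hierarchies, and whether that approach extends to smoothness costs.

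We determine the best polylogarithmic exponent for the full energy. Our algorithm, *hierarchical rounding* ($h$-rounding), keeps the coefficient $2c$ on smoothness costs and pays data costs with coefficient one, in expectation. On a tree of fixed height $d$, its coefficient on label costs is $O((c_2+1)\log^{2d-1}n)$, with no additive term.

Under the complexity assumption above, each additional level of the tree raises the best possible exponent by two. Two levels already require a ratio of about $\log^3 n$. This loss comes from the interaction of $V$ and $H$. On our hard instances, dropping $H$ permits ratio $4$, and dropping $V$ permits ratio $1+\ln n$.

## 2 Review of Related Work

Let $\mathcal P$ be a set of $n$ variables, called pixels, and let $\mathcal L$ be a set of at least two labels. The energy of a labeling $f:\mathcal P\to\mathcal L$ is

$$E(f)=\underbrace{\sum_{p\in\mathcal P}D_p(f_p)}_{D(f)}+\underbrace{\sum_{pq\in\mathcal N}w_{pq}V(f_p,f_q)}_{V(f)}+\underbrace{\sum_{L\in\mathcal H}H(L)\,\delta_L(f)}_{H(f)}.\tag{1}$$

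Here $\mathcal N$ is a set of pixel pairs and $\mathcal H$ is an explicitly listed family of nonempty label subsets with $H(L)>0$. The indicator $\delta_L(f)$ is one if $f$ uses a label of $L$ and zero otherwise. All costs and weights are nonnegative rationals. We assume that $V$ is *semi-metric*, meaning symmetric and zero on the diagonal. A cost on the whole set $\mathcal L$ is a constant, so we assume $\mathcal L\notin\mathcal H$. We write $f^*$ for a global minimum.

**Table 1** Guarantees for energies of the form (1). The coefficients $c$ and $c_2$ are defined in Section 3.

| paper | $V$ | $H$ | guarantee |
|---|---|---|---|
| Hochbaum (1982) | none | per-label | ratio $1+\ln n$ |
| Garg et al. (2000) | none | on subtrees | ratio $O(\log n\log\lvert\mathcal L\rvert)$ |
| Kumar and Koller (2009) | $r$-HST metric | none | ratio $2r/(r-1)$ |
| Chekuri and Ene (2011) | Potts | per-label | ratio $O(\log n)$ |
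| Delong et al. (2012b) | metric | any subsets | bound (2) for a flat tree |
| Delong et al. (2012a) | $h$-metric | $h$-subsets | bound (2) |
| this work, fixed $d$ | semi-metric, finite $c$ | any subsets | expected ratio $\max\{2c,\,O((c_2+1)\log^{2d-1}n)\}$ |

The closest multiplicative guarantee is due to Chekuri and Ene (2011). They combine Potts smoothness with a monotone submodular cost for each label. Eisenstat et al. (2014) obtain a logarithmic ratio for facility location with uniform switching costs over time. Both works concern flat label sets, so the case $d=1$ of our result is essentially known. Dokania and Kumar (2015) treat a different high-order term on a hierarchy, the diameter of the labels in a clique. Their ratio is proportional to the smaller of the clique size and $|\mathcal L|$. We know of no earlier polylogarithmic ratio for (1) with both hierarchical smoothness and label costs.

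Our rounding procedure is built from known parts. Rounding a relaxation from the root downward is due to Kleinberg and Tardos (2002). Rounding with shared exponential variables, or *clocks*, appears in Ge et al. (2011) and Buchbinder et al. (2013). Eisenstat et al. (2014) use clocks to control opening costs, and Li and Anantharam (2019) use a sequential version to couple distributions on ultrametrics. The new part of our upper bound is the analysis of label costs across several levels.

Our lower bound chains many copies of LABEL-COVER. This idea comes from the recursive reduction of Halperin and Krauthgamer (2003), who proved $\log^{2-\epsilon}$ hardness for group Steiner tree, and from the multilayered construction of Dinur et al. (2005). The idea of turning a loss across geometric scales into hardness was suggested by work on unique coverage (Guruswami and Lee, 2017).

**Our contributions** For energies of the form (1) with finite $c$,

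a) we prove a purely multiplicative bound on the expected energy, whose logarithmic factor does not depend on the number of labels,

b) we show that the same algorithm meets the $h$-fusion bound in expectation, without the $h$-metric and $h$-subset conditions, and

c) we prove that the exponent $2d-1$ is optimal for each fixed $d$, unless NP has randomized quasi-polynomial-time algorithms.

Section 3 recalls the bound that we improve. Sections 4 and 5 describe the relaxation and the algorithm. Section 6 states the main theorem, Section 7 gives the lower bound, and Section 8 discusses limitations.

## 3 Review of the $h$-Fusion Bound

A hierarchy is a tree with root $r$, leaf set $\mathcal L$ and parent map $\pi$, in which every internal node has at least two children. Let $\mathcal I(j)$ be the set of children of $j$, and let $\mathcal L_i$ be the set of labels in the subtree of $i$. The root has depth zero, and lca denotes the lowest common ancestor.

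**Definition 1** For an internal node $j$ let

$$V_j^{\max}=\max_{\alpha,\beta\in\mathcal L_j}V(\alpha,\beta),\qquad V_j^{\min}=\min_{\operatorname{lca}(\alpha,\beta)=j}V(\alpha,\beta),\qquad b_j=V_j^{\max}+\max_{i\in\mathcal I(j)}b_i,$$

with $b_\ell=0$ at leaves. Let $c\ge1$ be the least number such that $b_j\le cV_j^{\min}$ for all internal $j$. We assume throughout that $c$ is finite.

**Definition 2** For $L\in\mathcal H$, let $I(L)$ be the set of maximal nodes $i$ with $\mathcal L_i\subseteq L$. Let $c_2=\max_{L\in\mathcal H}|I(L)|-1$, or $c_2=0$ if $\mathcal H$ is empty.

The sets $\mathcal L_i$ with $i\in I(L)$ partition $L$. The set $L$ is an *$h$-subset* if these nodes are siblings. The cost $V$ is an *$h$-metric* if, for every $i\ne r$,

$$V(\alpha_1,\alpha_2)+V(\beta,\gamma)\le V(\alpha_1,\gamma)+V(\beta,\alpha_2)\qquad\forall\,\alpha_1,\alpha_2\in\mathcal L_i,\ \ \beta,\gamma\in\mathcal L_{\pi(i)}\setminus\mathcal L_i.$$

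It is *$h$-Potts* if $V(\alpha,\beta)$ depends only on $\operatorname{lca}(\alpha,\beta)$. An $h$-Potts cost whose values do not increase down the tree is an $h$-metric.

The $h$-fusion algorithm works upward from the leaves. At each node it merges the labelings of the children by α-expansion (Boykov et al., 2001).

**Theorem 1 (Delong et al., 2012a, Theorem 5)** *If $V$ is an $h$-metric and every $L\in\mathcal H$ is an $h$-subset, then the output $\hat f$ of $h$-fusion satisfies*

$$E(\hat f)\le(2c+c_2)E(f^*)+\sum_{L\in\mathcal H}H(L).\tag{2}$$

As Delong et al. (2012b) showed, the additive term reflects real local minima. Here is a small instance.

**Example 1** Take pixels $p,q$, a flat tree on labels $\alpha,\beta,\gamma$, and no smoothness costs. The three labels cost $1$, $1$ and $a>2$. Let $D_p(\beta)=D_q(\alpha)=a$, and let the other data costs be zero. The labeling $(\gamma,\gamma)$ has energy $a$ and no expansion move improves it, while $(\alpha,\beta)$ has energy $2$.

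## 4 A Relaxation for Hierarchical Costs

A *fractional labeling* $x$ gives each pixel a probability distribution $x_p$ on $\mathcal L$. For each node $i$ put

$$x_p(i)=\sum_{\ell\in\mathcal L_i}x_p(\ell),\qquad y_i=\max_{p}x_p(i).$$

We relax the three terms of (1) to

$$\tilde D(x)=\sum_{p,\ell}D_p(\ell)\,x_p(\ell),\qquad \tilde V(x)=\sum_{pq\in\mathcal N}w_{pq}\sum_{i\ne r}V^{\max}_{\pi(i)}\,|x_p(i)-x_q(i)|,\qquad \tilde H(x)=\sum_{L\in\mathcal H}H(L)\sum_{i\in I(L)}y_i.$$

**Observation 1** *If $x^f$ is the indicator of a labeling $f$, then*

$$\tilde D(x^f)=D(f),\qquad\tilde V(x^f)\le2cV(f),\qquad\tilde H(x^f)\le(c_2+1)H(f).$$

*Proof* The first identity is immediate. A pair with $f_p=f_q$ contributes nothing to $\tilde V$. Otherwise let $j=\operatorname{lca}(f_p,f_q)$. The contributing nodes lie strictly below $j$, on the paths to $f_p$ and $f_q$. Each path contributes at most $b_j\le cV(f_p,f_q)$ to the inner sum. Finally, $\sum_{i\in I(L)}y_i$ is zero if $f$ avoids $L$, and is at most $c_2+1$ otherwise. ■

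We also need to exclude labels that are individually too expensive. Let $G(\ell)=\sum_{L\ni\ell}H(L)$ be the label cost triggered by $\ell$ alone. For a weight $\omega\ge0$ and a threshold $G$, define

$$\mathrm{LP}(\omega,G):\qquad\min_x\ \tilde D(x)+\tilde V(x)+\omega\tilde H(x)\quad\text{subject to } x_p(\ell)=0\text{ whenever }G(\ell)>G.$$

With auxiliary variables for the maxima and absolute values, this is a linear program of polynomial size.

## 5 Hierarchical Rounding Algorithm ($h$-rounding)

Let $d\ge1$ be an integer such that every node of every $I(L)$ has depth at most $d$. The height of the tree always qualifies, and a smaller value may do when only coarse groups carry costs. Put

$$\lambda=\lceil2\ln(2n)\rceil+3d,\qquad\kappa=(\lambda/d)^d\,(2\lambda)^{d-1}.\tag{3}$$

To round a fractional labeling, we place one clock on each node and send every pixel down the tree. All pixels see the same clocks.

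```
DESCEND(x)
1  draw independent Z_i ~ Exp(1) for all nodes i ≠ r
2  for each pixel p
3      j := r
4      while j is not a leaf
5          j := the child i of j with x_p(i) > 0 that minimizes Z_i / x_p(i)
6      f_p := j
7  return f
```

The main routine tries every relevant threshold. It also tries ignoring the label costs.

```
h-ROUNDING(E)
1  F := { DESCEND(optimal solution of LP(0, ∞)) }
2  for each ℓ ∈ 𝓛
3      add DESCEND(optimal solution of LP(κ, G(ℓ))) to F
4  return a labeling in F of least energy E
```

The algorithm solves $|\mathcal L|+1$ feasible linear programs. The clocks are used only in comparisons, and ties have probability zero. Generating their digits on demand therefore implements DESCEND exactly in expected polynomial time.

## 6 Approximation Bounds of $h$-Rounding

We can now state the main result.

**Theorem 2** *Let $E$ be an energy of the form (1), with a tree for which $c$ is finite. Let $d$ and $\kappa$ be as in Section 5, and put $\rho=1+(c_2+1)\kappa$. For every labeling $f$, the output $\hat f$ of $h$-rounding satisfies*

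$$\mathbb E\,E(\hat f)\ \le\ D(f)+2c\,V(f)+\min\Big\{\rho\,H(f),\ \sum_{L\in\mathcal H}H(L)\Big\}.\tag{4}$$

*For fixed $d$ we have $\rho=O((c_2+1)\log^{2d-1}n)$.*

*Proof* See Appendix A. ■

Take $f=f^*$. The second term of the minimum shows that the right side of (4) never exceeds that of (2). The first term gives

$$\mathbb E\,E(\hat f)\le\max\{2c,\rho\}\,E(f^*),$$

whereas Example 1 shows that $h$-fusion has no ratio depending only on $n$, $c$, $c_2$ and $d$. By Markov's inequality, the best of $O(\epsilon^{-1}\log(1/\delta))$ runs is within a factor $1+\epsilon$ of (4) with probability at least $1-\delta$.

The exponent has two sources. With high probability, a pixel reaches a node $i$ at depth $d$ only if the product of the clocks on its path is $O(y_i\log^dn)$. That product can be divided among the $d$ clocks in many ways. We show that each of the $d-1$ partial products can be confined to $O(\log n)$ dyadic scales, however small $y_i$ is. In expectation at most one pixel violates these restrictions, and the threshold $G$ limits what such a pixel can cost.

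Since Theorem 2 applies to any tree, one can also trade $c$ against depth.

**Corollary 1** *Suppose that all label costs are per-label, and that $V$ is an ultrametric whose off-diagonal values are positive and lie within a factor $R^d$ of each other, for integers $R\ge2$ and $d\ge1$. On a suitable tree, $h$-rounding satisfies $\mathbb E\,E(\hat f)\le D(f)+4R\,V(f)+(1+\kappa)H(f)$ for every $f$.*

*Proof* Scale $V$ so that its maximum is one. For $0\le t<d$, let the nodes at level $t$ be the classes of the equivalence relation $V(\alpha,\beta)\le R^{-t}$. Put the labels at level $d$, and suppress nodes with one child. A remaining internal node $j$ from level $t$ has $V_j^{\min}\ge R^{-t-1}$ and $b_j\le\sum_{s\ge t}R^{-s}\le2R^{-t}$. So $c\le2R$, $c_2=0$, and the height is at most $d$. ■

## 7 Hardness of Hierarchical Costs

Call an energy *plain of height $d$* if all leaves have depth $d$, $V$ is $h$-Potts with values decreasing down the tree, $c\le2$, and the label costs consist of a unit cost on each label. Plain energies satisfy the hypotheses of Theorem 1 with $c_2=0$. For fixed $d$, Theorem 2 gives them expected ratio $O(\log^{2d-1}n)$.

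**Theorem 3** *Assume that NP has no randomized quasi-polynomial-time algorithms, and fix $0<\epsilon<1$. No randomized algorithm running in expected polynomial time has expected approximation ratio*

a) *$O(\log^{2d-1-\epsilon}n)$ on plain energies of height $d$, for any fixed $d\ge1$, or*

b) *$2^{(\log n)^{1-\epsilon}}$ on plain energies of unrestricted height.*

We first define a covering problem and an operation that adds one level to it. We then apply the operation repeatedly to SET-COVER.

### 7.1 Nested covers and selectors

**Definition 3** A *nested cover* $C$ of height $t$ consists of a label tree with all leaves at depth $t$, a nonempty set of pixels, a list of allowed labels for each pixel, and equivalence relations $\equiv_1,\dots,\equiv_{t-1}$ on the pixels. A labeling $f$ is *feasible* if it respects the lists and, whenever $p\equiv_sq$, the labels $f_p$ and $f_q$ have the same ancestor at depth $s$. Let $\operatorname{opt}(C)$ be the least number of distinct labels in a feasible labeling.

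Height one is SET-COVER, with elements as pixels and sets as labels. Here and below, a minimum over an empty set is infinite.

**Definition 4** A *selector* $\mathsf S$ consists of nonempty finite sets of *groups* $g$ (at least two), *columns* $k$, *demands* $\chi$ and *tests* $\theta$, and a set of columns $A(\chi,g,\theta)$ for each triple. A weighting $z(g,k)\ge0$ *serves $\chi$ at $g$* if

$$\sum_{k\in A(\chi,g,\theta)}z(g,k)\ge1\qquad\text{for every test }\theta.$$

It is feasible if it serves every demand at some group. Let $\operatorname{frac}(\mathsf S)$ be the least total weight of a feasible weighting, and let $\operatorname{int}(\mathsf S)$ be the least total weight of a feasible $0/1$ weighting.

Given $\mathsf S$ and a nested cover $C$ of height $t$, define a nested cover $\mathsf S\circ C$ of height $t+1$ as follows.

- The children of the root are the groups. Each group $g$ is the root of a copy of the tree of $C$, in which each leaf $\ell$ is replaced by sibling leaves $(g,\ell,k)$, one for each column $k$.
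- The pixels are the triples $(\chi,\theta,p)$, where $p$ is a pixel of $C$.
- Pixel $(\chi,\theta,p)$ may take label $(g,\ell,k)$ if $\ell$ is allowed for $p$ and $k\in A(\chi,g,\theta)$.
- Two pixels are related by $\equiv_1$ if they have the same demand. They are related by $\equiv_{s+1}$ if they have the same demand and test, and their pixels in $C$ are related by $\equiv_s$.

**Lemma 1** $\ \operatorname{frac}(\mathsf S)\operatorname{opt}(C)\le\operatorname{opt}(\mathsf S\circ C)\le\operatorname{int}(\mathsf S)\operatorname{opt}(C)$.

*Proof* For the upper bound, take an optimal $0/1$ weighting $z$ and an optimal labeling $f$ of $C$. For each $\chi$, choose a group $g$ at which it is served. Then, for each $\theta$, choose $k\in A(\chi,g,\theta)$ with $z(g,k)=1$. Give pixel $(\chi,\theta,p)$ the label $(g,f_p,k)$. This labeling is feasible and uses at most $\operatorname{int}(\mathsf S)\operatorname{opt}(C)$ labels.

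For the lower bound, take a feasible labeling of $\mathsf S\circ C$. All pixels with demand $\chi$ take labels under one group $g$. For each test $\theta$, the middle coordinates of the labels of the pixels $(\chi,\theta,\cdot)$ form a feasible labeling of $C$. Hence $\operatorname{opt}(C)$ is finite, and at least $\operatorname{opt}(C)$ labels $(g,\ell,k)$ with $k\in A(\chi,g,\theta)$ are used. So

$$z(g,k)=\frac{|\{\ell:(g,\ell,k)\text{ is used}\}|}{\operatorname{opt}(C)}$$

is a feasible weighting. Its total weight is the number of used labels divided by $\operatorname{opt}(C)$. ■

The next lemma supplies two factors of $K$ for each added level, while the logarithm of the instance size is nearly linear in $K$.

**Lemma 2** *Given a 3-CNF formula of length $N$ and an integer $K\ge\max\{3,\ln N\}$, one can construct in time $2^{O(K\log K\log N)}$ a nested cover $C_1$ of height one, a selector $\mathsf S$, and positive integers $B_0,B_1$ with these properties.*

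- *If the formula is satisfiable, then $\operatorname{opt}(C_1)\le B_0$ and $\operatorname{int}(\mathsf S)\le B_1$.*
- *Otherwise $\operatorname{opt}(C_1)\ge KB_0$ and $\operatorname{frac}(\mathsf S)\ge K^2B_1/3$.*

*Proof* See Appendix B. ■

### 7.2 Proof of Theorem 3

Put $C_{t+1}=\mathsf S\circ C_t$, and let

$$B=B_0B_1^{d-1},\qquad\Gamma=K(K^2/3)^{d-1}.$$

By Lemmas 1 and 2, $\operatorname{opt}(C_d)\le B$ if the formula is satisfiable, and $\operatorname{opt}(C_d)\ge\Gamma B$ otherwise.

We turn $C_d$ into an energy on the same $n$ pixels and the same tree. Let $\Lambda=\lceil\Gamma B\rceil$ and $\nu=1/(2\Lambda n^2)$.

- Every label costs one.
- $D_p(\ell)=0$ if $\ell$ is allowed for $p$, and $D_p(\ell)=\Lambda$ otherwise.
- For $\alpha\ne\beta$, set $V(\alpha,\beta)=\nu^t$, where $t$ is the depth of $\operatorname{lca}(\alpha,\beta)$.
- Distinct pixels $p,q$ are neighbours if $p\equiv_sq$ for some $s$. For the largest such $s$, set $w_{pq}=\Lambda\nu^{1-s}$.

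We have $c\le1/(1-\nu)\le2$, so the energy is plain. It is built in time $2^{O(dK\log K\log N)}$, which also bounds $n$.

A neighbouring pair costs at most $\Lambda\nu$ if its labels share their ancestor at depth $s$, and at least $\Lambda$ otherwise. So an infeasible labeling has energy at least $\Lambda$, while a feasible one has $D(f)=0$ and $V(f)\le1$. Therefore

$$E(f^*)\le2B\ \text{ if the formula is satisfiable},\qquad E(f^*)\ge\Gamma B\ \text{ otherwise}.$$

By Markov's inequality, an algorithm with expected ratio $o(\Gamma)$ distinguishes these cases with one-sided error. It remains to choose parameters, with $a$ a sufficiently large constant.

For (a), take $K=\lceil(\ln N)^a\rceil$. For large $N$ we have $\log n\le K^{1+2/a}$, and $\Gamma=\Omega(K^{2d-1})$. Choosing $a$ with $(1+2/a)(2d-1-\epsilon)<2d-1$ gives $\log^{2d-1-\epsilon}n=o(\Gamma)$.

For (b), take $K=\lceil\ln N\rceil$ and $d=\lceil(\ln N)^a\rceil$. For large $N$ we have $\log n\le d^{1+3/a}$ and $\Gamma\ge3^d$. Choosing $a$ with $(1+3/a)(1-\epsilon)\le1$ gives $2^{(\log n)^{1-\epsilon}}\le2^d=o(\Gamma)$.

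In both cases the reduction takes quasi-polynomial time in $N$, contradicting the assumption. ■

## 8 Discussion

Theorems 2 and 3 identify $2d-1$ as the exponent of the best approximation ratio for hierarchical energies with fixed $d$ and bounded $c$ and $c_2$, under the stated complexity assumption and provided values of $c$ up to $2$ are allowed.

**Relation to greedy facility location** Under that assumption, no polynomial-time extension of Hochbaum's algorithm keeps a logarithmic ratio in the presence of hierarchical smoothness costs, even on two-level trees. At unrestricted height, no polylogarithmic ratio is possible.

**Relation to graph cuts** Our guarantee concerns a new randomized algorithm that solves linear programs. It does not apply to $h$-fusion, and we make no claim about practical speed. We do not know whether a deterministic algorithm based on graph cuts can attain (4).

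**Improving the bound** The lower bound settles the exponent of $\log n$, but not the linear dependence on $c_2$. Its instances also use general neighbourhood graphs with widely separated weights, so better ratios may be possible on image grids.

## A (Proof of Theorem 2)

Fix a fractional labeling $x$ and let $f'$ be the output of DESCEND$(x)$. A pixel $p$ *visits* the nodes on the path from $r$ to $f'_p$.

**Part 1. Bound the data and smoothness costs**

Let $j$ be an internal node with $x_p(j)>0$. Over the children $i$ with $x_p(i)>0$, the variables $Z_ix_p(j)/x_p(i)$ are independent exponentials whose rates $x_p(i)/x_p(j)$ sum to one. So child $i$ attains the minimum with probability $x_p(i)/x_p(j)$. The minimum itself is $\mathrm{Exp}(1)$ and is independent of which child attains it. Different nodes $j$ use disjoint sets of clocks. For a node $i$ with root path $r=i_0,i_1,\dots,i_t=i$, this gives two facts.

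- **(P1)** Pixel $p$ visits $i$ with probability $x_p(i)$.
- **(P2)** Given that $p$ visits $i$, the variables $T_s=Z_{i_s}\,x_p(i_{s-1})/x_p(i_s)$, for $1\le s\le t$, are independent and $\mathrm{Exp}(1)$.

Now fix a pair $pq$ and an internal node $j$ with $x_p(j),x_q(j)>0$. For each child $i$, let $a_i$ and $a'_i$ be the minimum and maximum of $x_p(i)$ and $x_q(i)$. If $a_i>0$ and $Z_i/a_i<Z_k/a'_k$ for every other child $k$, then both pixels would choose $i$ at $j$. Here $Z_k/0=\infty$. These events are disjoint, and the one for $i$ has probability

$$\frac{a_i}{a_i+\sum_{k\ne i}a'_k}\ \ge\ \frac{a_i}{\sum_ka'_k}.$$

So the two choices at $j$ differ with probability at most

$$\frac{\sum_i(a'_i-a_i)}{\sum_ia'_i}\ \le\ \frac1{x_p(j)}\sum_{i\in\mathcal I(j)}|x_p(i)-x_q(i)|.$$

The event that both pixels visit $j$ is independent of the clocks on the children of $j$, and has probability at most $x_p(j)$. Hence

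$$\Pr[\operatorname{lca}(f'_p,f'_q)=j]\le\sum_{i\in\mathcal I(j)}|x_p(i)-x_q(i)|.$$

This also holds when $x_p(j)$ or $x_q(j)$ is zero. On the event in question, $V(f'_p,f'_q)\le V_j^{\max}$. Summing over $j$ and $pq$, and using (P1) for the data costs, we obtain

$$\mathbb E\,D(f')=\tilde D(x),\qquad\mathbb E\,V(f')\le\tilde V(x).\tag{5}$$

**Part 2. Bound the label costs**

Suppose that $x$ is supported on labels with $G(\ell)\le G$. Lemma 3, stated after this proof, declares certain nodes *regular* and certain pixels *exceptional*. If a non-exceptional pixel takes a label in $L$, then it visits a node of $I(L)$, and that node is regular. An exceptional pixel triggers label costs of total at most $G$. Thus

$$H(f')\le\sum_{L\in\mathcal H}H(L)\sum_{i\in I(L)}\mathbf 1[i\text{ regular}]+G\sum_p\mathbf 1[p\text{ exceptional}].$$

The probability bounds of Lemma 3 now give

$$\mathbb E\,H(f')\le\kappa\tilde H(x)+G.\tag{6}$$

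**Part 3. Compare with a labeling $f$**

The indicator $x^f$ is feasible for $\mathrm{LP}(0,\infty)$. By (5) and Observation 1, the candidate on line 1 of $h$-ROUNDING has expected energy at most

$$D(f)+2cV(f)+\sum_{L\in\mathcal H}H(L).$$

Next let $G=\max_pG(f_p)$. This threshold is tried on line 3, it satisfies $G\le H(f)$, and $x^f$ is feasible for $\mathrm{LP}(\kappa,G)$. By (5), (6) and Observation 1, the corresponding candidate has expected energy at most

$$\tilde D(x^f)+\tilde V(x^f)+\kappa\tilde H(x^f)+G\ \le\ D(f)+2cV(f)+\rho H(f).$$

The output is no worse than either candidate, which proves (4). ■

**Lemma 3** *For every fractional labeling $x$ there are events "$i$ is regular", for nodes $i$ of depth $1,\dots,d$, and "$p$ is exceptional", for pixels $p$, such that*

1. *every node of depth $1,\dots,d$ visited by a non-exceptional pixel is regular,*
2. *$\Pr[i\text{ regular}]\le\kappa y_i$, and*
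3. *$\Pr[p\text{ exceptional}]\le1/n$.*

*Proof* Let $\tau=(\lambda/d)^d$ and $\eta=e^{-3\lambda/2}$. Since $d\ln(\lambda/d)\le\lambda/e$, we have $0<\ln(\tau/\eta)\le2\lambda$. Let $M_i$ be the product of the clocks on the path from $r$ to $i$, including $Z_i$.

Call $i$ *regular* if $M_i\le\tau y_i$ and every node $k$ strictly between $r$ and $i$ satisfies $\eta y_k\le M_k\le\tau y_k$. Call $p$ *exceptional* if it visits either

- a node $i$ of depth $1,\dots,d$ with $M_i>\tau y_i$, or
- a node $i$ of depth $1,\dots,d-1$ with $M_i<\eta y_i$.

Property 1 follows from the definitions.

For property 2 we may assume $y_i>0$, since otherwise $i$ is regular with probability zero. All ancestors $k$ of $i$ then have $y_k>0$. Let the path be $r,i_1,\dots,i_t=i$. The density of $M_{i_1}$ is at most one. Given the earlier products, with $M_{i_s}=m_s$, the variable $M_{i_{s+1}}=m_sZ_{i_{s+1}}$ has density at most $1/m_s$. So the joint density of $(M_{i_1},\dots,M_{i_t})$ is at most $1/(m_1\cdots m_{t-1})$, and

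$$\Pr[i\text{ regular}]\le\tau y_i\prod_{s=1}^{t-1}\int_{\eta y_{i_s}}^{\tau y_{i_s}}\frac{dm_s}{m_s}=\tau y_i\,\big(\ln(\tau/\eta)\big)^{t-1}\le\kappa y_i.$$

For property 3, note that along the path of $p$ the variables in (P2) telescope:

$$M_{i_t}=x_p(i_t)\,T_1\cdots T_t.\tag{7}$$

Consider the first kind of exception. Condition on the leaf reached by $p$, and let $d'$ be the smaller of its depth and $d$. Since $\mathbb E\,e^{T_s/2}=2$,

$$\Pr[T_1+\dots+T_{d'}>\lambda]\le2^de^{-\lambda/2}\le\frac1{2n}.$$

Outside this event, the inequality of arithmetic and geometric means gives $T_1\cdots T_t\le(\lambda/t)^t$ for every $t\le d'$. This is at most $\tau$, because $(\lambda/t)^t$ increases for $t\le\lambda/e$ and $d\le\lambda/3$. By (7), $M_{i_t}\le\tau y_{i_t}$. So the first kind of exception has probability at most $1/(2n)$.

For the second kind, we use $\mathbb E\,T_s^{-1/2}=\int_0^\infty u^{-1/2}e^{-u}\,du<2$. Markov's inequality gives $\Pr[T_1\cdots T_t<a]\le2^t\sqrt a$ for every $a>0$. Over the nodes $i$ of a fixed depth $t$, we have $\sum_ix_p(i)\le1$ and $\sum_iy_i\le\sum_q\sum_ix_q(i)\le n$. By (P1), (P2), (7) and the Cauchy–Schwarz inequality, $p$ visits such a node with $M_i<\eta y_i$ with probability at most

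$$\sum_{i:\,x_p(i)>0}x_p(i)\,2^t\sqrt{\frac{\eta y_i}{x_p(i)}}=2^t\sqrt\eta\sum_i\sqrt{x_p(i)\,y_i}\le2^t\sqrt{\eta n}.$$

The sum over $1\le t<d$ is at most $2^d\sqrt{\eta n}$. This is at most $1/(2n)$, because $\eta\le(2n)^{-3}e^{-9d/2}$. Adding the two kinds of exception proves property 3. ■

## B (Proof of Lemma 2)

We use two published reductions from a 3-CNF formula of length $N$.

**SET-COVER (Feige, 1998).** There is a constant $\gamma\in(0,1]$ such that, in time $N^{O(\log\log N)}$, one can construct a set system and a positive integer $B_0$ with the following property. If the formula is satisfiable, some $B_0$ sets cover the universe. Otherwise every cover has at least $\gamma B_0\ln N$ sets.

**LABEL-COVER (Arora et al., 1998; Raz, 1998; in the regular form used by Feige, 1998).** For $0<\delta<1/2$, one can construct in time $N^{O(\log(1/\delta))}$ a biregular bipartite graph with sides $U$ and $W$, an alphabet $\Sigma$ of size $Q=\delta^{-O(1)}$, and a map $\varphi_{uw}:\Sigma\to\Sigma$ for each edge $uw$. An assignment $\sigma:U\cup W\to\Sigma$ satisfies $uw$ if $\varphi_{uw}(\sigma(u))=\sigma(w)$. If the formula is satisfiable, some assignment satisfies every edge. Otherwise no assignment satisfies more than a fraction $\delta$ of the edges.

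**Part 1. Construct the cover and the selector**

Pad the formula to length $\Theta(e^{K/\gamma})$, and at least $e^{K/\gamma}$, and apply the first reduction. In time $2^{O(K\log K)}$ this gives the required $C_1$ and $B_0$. We may assume that $C_1$ has at least two sets. Call its universe $\Omega$.

Apply the second reduction to the unpadded formula with $\delta=K^{-3}$, and identify $\Sigma$ with $\mathbb Z_Q$. The columns of the selector are the pairs $(u,a)\in U^K\times\Sigma^K$. The tests are the sequences $\theta\in U^K$.

For $1\le j\le K$, a *question of length $j$* is a tuple $q=(u_1,\dots,u_{j-1},w)\in U^{j-1}\times W$. A *claim* $(q;h,b)$ consists of such a question and an answer $(h,b)\in\Sigma^{j-1}\times\Sigma$. For a test $\theta$, let $A_\theta(q;h,b)$ be the set of columns $(u,a)$ such that

- $u=(u_1,\dots,u_{j-1},\theta_j,\dots,\theta_K)$,
- $a$ begins with $h$, and
- if $\theta_j$ is adjacent to $w$, then $\varphi_{\theta_jw}(a_j)=b$.

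A nonnegative weighting $\zeta$ of the columns *supports* the claim if it gives weight at least one to $A_\theta(q;h,b)$ for every $\theta$. Let $P_j(\zeta)$ be the number of supported answers, averaged over all questions of length $j$. We write $|\zeta|$ for total weight.

The groups are the pairs $g=(S,s)$, where $S$ is a set of $C_1$ and $s\in\Sigma^K$ is a *shift*. The demands are the tuples $\chi=(e,j,q,v)$, where $e\in\Omega$, $q$ is a question of length $j$, and $v\in\Sigma^K$. If $e\in S$ and $v-s$ vanishes in all coordinates after the $j$th, put

$$A(\chi,g,\theta)=A_\theta\big(q;\,(v-s)_1,\dots,(v-s)_j\big).$$

Otherwise put $A(\chi,g,\theta)=\emptyset$. Finally, let $B_1=B_0Q^K|U|^K$. Since $|U|$, $|W|$ and $Q$ are at most $N^{O(\log K)}$, the construction takes time $2^{O(K\log K\log N)}$.

**Part 2. The satisfiable case**

Take a cover by at most $B_0$ sets and an assignment $\sigma$ satisfying every edge. For each $S$ in the cover and each shift $s$, give weight one in group $(S,s)$ to the columns

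$$\big(u,(\sigma(u_1),\dots,\sigma(u_K))\big),\qquad u\in U^K.$$

All other weights are zero, so the total weight is at most $B_1$.

For each question $q=(u_1,\dots,u_{j-1},w)$, these columns support the answer $(\sigma(u_1),\dots,\sigma(u_{j-1}),\sigma(w))$. A demand $(e,j,q,v)$ is therefore served at $(S,s)$, where $S$ is a set of the cover containing $e$ and

$$s=v-(\sigma(u_1),\dots,\sigma(u_{j-1}),\sigma(w),0,\dots,0).$$

Hence $\operatorname{int}(\mathsf S)\le B_1$.

**Part 3. The unsatisfiable case**

Let $z$ be a feasible weighting and put $z_g=z(g,\cdot)$. Call $g=(S,s)$ *active* for $(j,q,v)$ if $v-s$ vanishes after coordinate $j$ and $z_g$ supports the claim $(q;(v-s)_1,\dots,(v-s)_j)$.

Fix $(j,q,v)$. Each demand $(e,j,q,v)$ is served at an active group whose set contains $e$. The sets of the active groups therefore cover $\Omega$, so at least $KB_0$ groups are active.

For fixed $g$ and $j$, and uniformly random $q$ and $v$, the group $g$ is active with probability $P_j(z_g)/Q^K$. Summing over $g$ and $j$, and applying Lemma 4 below, gives

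$$K^2B_0\ \le\ \sum_g\sum_{j=1}^K\frac{P_j(z_g)}{Q^K}\ \le\ \frac{3|z|}{Q^K|U|^K}.$$

Thus $|z|\ge K^2B_1/3$. ■

**Lemma 4** *If no assignment satisfies more than a fraction $K^{-3}$ of the edges, then every nonnegative weighting $\zeta$ of the columns satisfies*

$$\sum_{j=1}^KP_j(\zeta)\le\frac{3|\zeta|}{|U|^K}.$$

*Proof* For $u\in U^K$ and a string $h$ over $\Sigma$ of length at most $K$, let the *mass* $m_u(h)$ be the total weight of the columns with first component $u$ whose second component begins with $h$. If $|h|<K$, then $m_u(h)=\sum_{a\in\Sigma}m_u(ha)$. For uniformly random $u$, put $\bar m=\mathbb E_u\,m_u(\emptyset)=|\zeta|/|U|^K$.

Let $h$ have length $j-1$, and write $u_{<j}=(u_1,\dots,u_{j-1})$. Let $F(u_{<j},h,w)$ be the set of $b$ for which the claim $((u_{<j},w);h,b)$ is supported. Applying the test $\theta=u$ gives two facts.

- **(F1)** If $w$ is adjacent to $u_j$ and $b\in F(u_{<j},h,w)$, then $\sum_{a:\,\varphi_{u_jw}(a)=b}m_u(ha)\ge1$.
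- **(F2)** If $F(u_{<j},h,w)$ is nonempty for some $w\in W$, then $m_u(h)\ge1$ for every choice of $u_j,\dots,u_K$.

Let $X_u(h)$ be the average of $|F(u_{<j},h,w)|$ over the neighbours $w$ of $u_j$. By biregularity, a random neighbour of a uniform $u_j$ is uniform in $W$. Hence

$$\sum_{j=1}^KP_j(\zeta)=\mathbb E_u\sum_{|h|<K}X_u(h).\tag{8}$$

Call $h$ *heavy* for $u$ if $m_u(h)>K$, and *light* otherwise. We bound the two contributions to (8) separately.

*Heavy strings.* Fix $u$. For a fixed neighbour $w$, distinct values of $b$ in (F1) have disjoint preimages. So

$$X_u(h)\le\sum_a\min\{1,m_u(ha)\}\le\frac1K\sum_{a:\,ha\text{ heavy}}m_u(ha)+\sum_{a:\,ha\text{ light}}m_u(ha).$$

Sum this over all heavy $h$ with $|h|<K$. Strings of any one length have total mass $m_u(\emptyset)$, and there are $K$ lengths, so the first terms total at most $m_u(\emptyset)$. The second terms range over light strings with a heavy parent. Extensions of a light string are light, so none of these strings is a prefix of another. Their masses therefore also total at most $m_u(\emptyset)$. Heavy strings thus contribute at most $2\bar m$ to (8).

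*Light strings.* Fix $j$, $u_{<j}$ and $h\in\Sigma^{j-1}$, and abbreviate $F(w)=F(u_{<j},h,w)$. We claim that

$$\mathbb E_{u_j,\dots,u_K}\big[\mathbf 1[h\text{ light for }u]\,X_u(h)\big]\le\frac1K\,\mathbb E_{u_j,\dots,u_K}\,m_u(h).\tag{9}$$

If every $F(w)$ is empty, the left side is zero. Otherwise (F2) shows that the right side is at least $1/K$, so it suffices to bound the left side by $1/K$.

Let $F'(w)=F(w)$ if $|F(w)|\le K$, and $F'(w)=\emptyset$ otherwise. For $u'\in U$, let $\beta(u')$ be the maximum, over $a\in\Sigma$, of the fraction of neighbours $w$ of $u'$ with $\varphi_{u'w}(a)\in F'(w)$. Assign each $u'$ a maximizing symbol. Assign each $w$ a uniformly random element of $F'(w)$, or any symbol if that set is empty. The expected fraction of satisfied edges is at least $\mathbb E_{u'}\beta(u')/K$. Hence $\mathbb E_{u'}\beta(u')\le K^{-2}$.

Suppose that $h$ is light for $u$. For each neighbour $w$ of $u_j$, (F1) gives $|F(w)|\le m_u(h)\le K$, so $F(w)=F'(w)$. Using (F1) again,

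$$|F(w)|\le\sum_am_u(ha)\,\mathbf 1[\varphi_{u_jw}(a)\in F'(w)].$$

Averaging over $w$ gives $X_u(h)\le m_u(h)\,\beta(u_j)\le K\beta(u_j)$. The left side of (9) is therefore at most $K\cdot K^{-2}=1/K$, which proves the claim.

Now sum (9) over $h\in\Sigma^{j-1}$ and average over $u_{<j}$. Each $j$ contributes at most $\bar m/K$, so light strings contribute at most $\bar m$ to (8). Together with the heavy strings, the total is at most $3\bar m$. ■
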